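# Tolerating Downtime in Active Cyber Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active cyber defense fights spreading malware with benign worms that spread over the same network. In the homogeneous model of Lu, Xu and Yi, a defender that suffers periodic outages still wins if its average power exceeds the attacker's. We ask how much of this guarantee remains when the network is unknown. We study the exact Markov process on weighted undirected networks, with a constant attack power $\alpha_R$ and a defense power that periodically drops from $a>\alpha_R$ to $b<\alpha_R$. A schedule is *unsafe* if, on some growing family of networks, the attacker takes over with probability bounded below from one node and with probability near 1 from many. We prove that a schedule with one outage per period is safe if and only if $ab\ge\alpha_R^2$ and the outage fills at most a fraction $a/(a+\alpha_R)$ of the period. If the number of outages per period is unrestricted, no positive bound on downtime suffices. For all such powers and every $\varepsilon>0$, some schedule with downtime below $\varepsilon$ is unsafe on purpose-built regular graphs whose degree does not grow with their size.

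## 1 Introduction

Malware uses the connectivity of a network to spread. Active cyber defense gives the defender the same means: secure computers send out benign worms that reclaim their compromised neighbors [19]. Lu, Xu and Yi [11] studied how the power of such a defense should be controlled between a low level $b$ and a high level $a$. For fast control with linear cost, their answer is to run at full power without interruption. They assumed a homogeneous population and left network structure as an open problem.

Real defenses are interrupted, for example by maintenance or by throttling at peak load. In the homogeneous model this is easy to budget for, because the winner depends only on the average power. Ignoring the network also seems harmless, because under constant powers the winning probabilities are the same on all undirected networks of a given size. A defender rarely knows which links the malware can use, so it would like to rely on both facts at once. This raises our question: *how much downtime can active cyber defense tolerate on every network?*

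### 1.1 Our Contributions

We keep the power range and the non-strategic attacker of [11], and replace the differential equation by the underlying Markov process. Outages do not depend on the state of the network. A schedule of outages is *safe* if there is no family of networks on which the attacker fares as the stronger side would (Definition 1).

First, we characterize the safe schedules with one outage per period, over all weighted undirected networks (Theorem 1). The geometric mean $\sqrt{ab}$ must be at least the attack power $\alpha_R$, and the downtime must be at most $\delta^*=a/(a+\alpha_R)$. The first condition has no counterpart in the homogeneous model. When it holds, downtime $\delta^*/(2m)$ is safe with $m$ outages per period, and a similar guarantee covers memoryless random outages up to downtime $\delta^*$ (Theorem 2).

Second, we show that no positive bound on downtime alone guarantees safety (Theorem 3). However large the defender's advantage, a suitable pattern of outages with arbitrarily small downtime lets the attacker take over certain regular graphs of fixed degree. These graphs are built for the purpose. Their mean-field approximation, from a uniform initial state, is exactly the model of [11].

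Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat restricted and unrestricted outage patterns, and Section 6 lists open problems. The proofs are in the Appendix. We use the following notation.

| | |
|---:|:---|
| $\alpha_R,\ \alpha_B(t)$ | attack power and defense power |
| $a,\ b$ | defense power in normal operation and during an outage |
| $\delta$ | downtime, the fraction of time spent in outages |
| $\delta_{\rm hom},\ \delta^*$ | $(a-\alpha_R)/(a-b)$ and $a/(a+\alpha_R)$ |
| $\mathsf R_G(S,s)$ | probability that the attacker eventually occupies all of $G$, if it occupies exactly $S$ at time $s$ |
| $\mathsf B_G(S,s)$ | the same probability for the defender |

## 2 Related Work

Xu, Lu and Li [19] formulated active cyber defense as a Markov process on a network and analyzed its mean-field approximation. Later studies found bifurcation and chaos in mean-field models [20] and combined active with reactive defense [14]. The closest work is [11], from which we take the range of powers and the homogeneous benchmark.

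With constant powers, our process is the biased voter model [18]. On regular graphs it is also the Moran process. That its winning probabilities do not depend on the network is a form of Maruyama's invariance principle [12] and of the isothermal theorem [10]; see also [1]. Theorem 3 shows that under periodic fitness this invariance can fail by any margin.

Changing environments are known to produce counterintuitive outcomes. They alter fixation in well-mixed populations [5], reverse competitive exclusion or rescue a losing species in differential equations [2, 13], and permit coexistence in a long-range contact process [4]. Switching the network itself affects fixation [3] and epidemic thresholds [16]. These studies concern particular systems or classes of networks. To our knowledge, the worst case over all fixed networks has not been determined before.

Our proofs use the graphical representation [8], block arguments [6], the rare-migration limit for subdivided populations [17], and the fact that the fastest of many independent passages takes a shortest route [9]. Hubs with separated time scales are also used to build amplifiers of selection [15]. Our matching of a schedule with its mirror image resembles Winkler's compatibility problem for binary sequences [7].

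## 3 The Active Cyber Defense Model with Outages

Fix $0\le b<\alpha_R<a\le1$. A *network* $G=(V,w)$ is a finite connected undirected graph with positive edge weights $w_{uv}$. Each node is blue (secure) or red (compromised). A node $v$ changes color at the following rates:

$$\text{red}\to\text{blue}:\ \ \alpha_B(t)\sum_{u\text{ blue}}w_{uv},\qquad\quad \text{blue}\to\text{red}:\ \ \alpha_R\sum_{u\text{ red}}w_{uv}.$$

A *schedule* is a periodic function $\alpha_B:\mathbb R\to\{a,b\}$ with finitely many switches per period. An *outage* is a maximal interval on which $\alpha_B=b$.

On a $d$-regular graph with weights $1/d$, this is the Markov model of [19] with linear rate functions. Its mean-field approximation from a uniform initial state is the equation of [11] for the blue fraction $i_B$:

$$\frac{di_B}{dt}=(\alpha_B(t)-\alpha_R)\,i_B(1-i_B).\tag{1}$$

For $0<i_B(0)<1$, equation (1) gives $i_B\to1$ exactly when $\delta<\delta_{\rm hom}$.

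On a fixed finite network either side can win by luck, so we consider growing families.

**Definition 1.** *Given networks $G_n$ whose sizes tend to infinity, let $p(k)$ be the infimum of $\mathsf R_{G_n}(S,s)$ over all $n$, all times $s$ and all sets $S$ with $|S|\ge k$. The attacker* prevails *on $(G_n)$ if $p(1)>0$ and $p(k)\to1$ as $k\to\infty$. A schedule is* safe *if the attacker prevails on no such sequence.*

Under constant powers, the stronger side prevails on every sequence (see (3) below). Thus an unsafe schedule lets the attacker fare, on some networks, as if it were the stronger side.

Multiplying all weights by a constant and speeding up the schedule by the same constant only changes the unit of time. Hence safety depends on the pattern of outages and not on the length of the period.

## 4 Safe Downtime under Restricted Outage Patterns

### 4.1 One Outage per Period

Two ideas determine the answer. For the safe direction, we change the clock so that the defender's situation is at every moment at least as good as the attacker's. For the unsafe direction, we join large hubs into a ring by copies of a small network, called a cell. A hub is almost never lost by the side that is currently stronger, so the outcome depends on how fast each side crosses a cell. One type of cell makes this speed nearly proportional to the invader's own power. Another makes it very sensitive to the ratio of the two powers.

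**Theorem 1.** *A schedule with one outage per period and downtime $\delta\in(0,1)$ is safe if and only if*

$$ab\ge\alpha_R^2\qquad\text{and}\qquad\delta\le\delta^*=\frac{a}{a+\alpha_R}.$$

*In that case, for every time $s$ there is a time $s'$ such that*

$$\mathsf R_G(S,s)\le\mathsf B_G(S,s')\quad\text{for every network }G\text{ and every }S\subseteq V.\tag{2}$$

Appendix A proves sufficiency, and Appendices B and C prove necessity. The theorem has the following cyber security implications.

- If $ab<\alpha_R^2$, then *every* schedule with an outage is unsafe, since further outages only help the attacker. In particular, a defense that periodically shuts down completely ($b=0$) is never safe.
- If $ab=\alpha_R^2$, then $\delta^*=\delta_{\rm hom}$. For one outage per period, the homogeneous threshold is also the worst-case threshold.
- If $ab>\alpha_R^2$, then $\delta^*<\delta_{\rm hom}$. For one outage per period, raising $b$ beyond $\alpha_R^2/a$ buys no further worst-case tolerance.

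For example, take $a=1$ and $\alpha_R=0.1$. With $b=0.01$, one outage may fill $10/11$ of each period. With $b=0.009$ no positive downtime is safe, although (1) still permits more than 90%.

Inequality (2) says that a foothold is worth at least as much to the defender as to the attacker, at suitably matched starting times. It does not promise that the defender wins with high probability.

### 4.2 Several Outages and Random Outages

The change of clock also applies to other patterns.

**Theorem 2.** *Suppose $ab\ge\alpha_R^2$.*

*(i) A schedule with at most $m$ outages per period and $\delta\le\delta^*/(2m)$ satisfies (2) and is safe.*

*(ii) Let $\alpha_B$ instead be a Markov chain, unaffected by the network, that starts at $a$ at time $0$, drops to $b$ at rate $f>0$ and returns to $a$ at rate $r>0$. If $f/(f+r)\le\delta^*$, then $\mathsf R_G(S,0)\le\mathsf B_G(S,0)$ for all $G$ and $S$, where both probabilities are averaged over the outages.*

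The proof is in Appendix A. For a defender with $ab\ge\alpha_R^2$, part (i) gives a downtime budget that is valid however the $m$ outages are placed. Part (ii) shows that memoryless failures may use the whole budget $\delta^*$.

## 5 No Safe Downtime Bound under Unrestricted Outage Patterns

The budget in Theorem 2(i) tends to zero with $m$. We now show that it must.

The idea is to nest the ring construction. Suppose the attacker prevails on some family under some schedule. A large member of that family can serve as a hub, which the attacker holds for as long as the schedule runs. We join fast copies of it by cells that the attacker crosses at a speed nearly independent of the opposing power. The attacker then gains enough ground to withstand an additional long stretch with no outage. This gives a new family and a schedule with smaller downtime. Each repetition increases $1/\delta$ by at least a fixed amount.

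**Theorem 3.** *For all $0\le b<\alpha_R<a\le1$ and every $\varepsilon>0$, there are a schedule with $\delta<\varepsilon$, an integer $d$, and a sequence of simple connected $d$-regular graphs, with all weights $1/d$, on which the attacker prevails. This remains true if the takeover must be completed within time $O(|V|)$.*

The proof is in Appendix D. The degree, the period, the function $p$ and the constant in the time bound depend on $\varepsilon$ and the powers, but not on the size of the graph. We do not claim that they have practical values.

The cyber security implication is that availability alone cannot certify an active defense. The defender may be a thousand times stronger than the attacker for 99.999% of the time, and only slightly weaker otherwise. Equation (1) then predicts a rapid cleanup. Yet for some such schedule, on arbitrarily large regular networks, any sufficiently large constant number of compromised nodes leads to total compromise with probability at least 0.99.

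The proof uses only that each side is stronger in one of the two states of the schedule. Exchanging the colors therefore gives regular networks on which a defender prevails while using full power for less than a fraction $\varepsilon$ of the time.

## 6 Conclusion

We have determined the downtime that active cyber defense tolerates on all weighted undirected networks when there is one outage per period. We have also shown that no positive bound covers all outage patterns, even on regular graphs.

Three problems remain open. First, what is the exact threshold for $m\ge2$ outages when $ab\ge\alpha_R^2$? We know that it is at least $\delta^*/(2m)$ and tends to zero, but not its order. Second, is some positive downtime safe on all unweighted graphs of a *prescribed* maximum degree? Third, what changes when the attacker also schedules its power and both sides pay for it, as in the game of [11]?

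## A Proof of Theorem 2 and of Sufficiency in Theorem 1

We use the following conventions throughout. A *regime* is a periodic pair $(\rho(t),\beta(t))$ of step functions with values in $[0,1]$ and $\rho+\beta>0$. They are the red and blue powers. For each ordered pair $(u,v)$ of neighbors, red and blue *arrows* from $u$ to $v$ arrive as independent Poisson processes of rates $w_{uv}\rho(t)$ and $w_{uv}\beta(t)$. An arrow gives its color to its head $v$ if its tail $u$ has that color.

This constructs the process and shows that it is *monotone*: enlarging the initial red set, adding red arrows or deleting blue arrows can only enlarge the red set. In auxiliary processes the powers may depend on the head $v$, and we then say that $v$ is *exposed* to $(\rho_v,\beta_v)$. A *frozen* node never changes color.

For a fixed network and regime, the time to become monochromatic has an exponential tail, uniformly in the starting time and state. Indeed, in any period there is a chance, bounded below, that arrows of only one color occur and carry that color everywhere.

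Under constant powers, the number of red nodes rises and falls at rates $\rho$ and $\beta$ times the weight of the red–blue cut. Its jump chain is therefore a biased random walk. For $\rho>\beta$ and nonempty $S$,

$$\mathsf R_G(S,s)=\frac{1-(\beta/\rho)^{|S|}}{1-(\beta/\rho)^{|V|}},\tag{3}$$

and symmetrically for blue when $\beta>\rho$.

In the rest of this appendix we assume $ab\ge\alpha_R^2$ and write $\kappa=a/\alpha_R>1$. Thus $1/\kappa\le b/\alpha_R$ and $\delta^*=\kappa/(\kappa+1)$.

**Lemma 1.** *Let $\alpha_B,\tilde\alpha_B$ be step functions with values in $\{a,b\}$, and let $\varphi$ be a continuous, increasing, piecewise linear function with*

$$\frac{\alpha_R}{\tilde\alpha_B(\varphi(t))}\le\varphi'(t)\le\frac{\alpha_B(t)}{\alpha_R}\quad\text{for almost all }t\ge s.\tag{4}$$

*Then $\mathsf R_G(S,s)$ under $\alpha_B$ is at most $\mathsf B_G(S,\varphi(s))$ under $\tilde\alpha_B$.*

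*Proof.* View the blue set under $\tilde\alpha_B$ at time $\varphi(t)$ as a process in $t$. It expands with power $\tilde\alpha_B(\varphi(t))\varphi'(t)\ge\alpha_R$ and shrinks with power $\alpha_R\varphi'(t)\le\alpha_B(t)$. By monotonicity it can be coupled to contain the red set under $\alpha_B$ at time $t$. □

Taking $\tilde\alpha_B=\alpha_B$ gives (2). In turn, (2) implies safety, because it gives $\mathsf R_G(S,s)+\mathsf R_G(V\setminus S,s')\le1$. With $|S|=\lfloor|V|/2\rfloor$, this forces $p(k)\le1/2$ for all $k$.

**Sufficiency in Theorem 1.** Let the period be 1. Since $\delta\le\delta^*$ means $\delta/\kappa\le1-\delta$, we can split each period into four consecutive intervals $O,I_1,I,I_2$. Here $O$ is the outage, $|I|=\delta/\kappa$ and $|I_1|=|I_2|\ge0$. Let $\varphi$ map each interval affinely onto the one two places later, and let $\tilde\alpha_B=\alpha_B$.

On $O$, condition (4) reads $1/\kappa\le1/\kappa\le b/\alpha_R$. On $I$ it reads $\alpha_R/b\le\kappa\le\kappa$. On $I_1$ and $I_2$ it reads $1/\kappa\le1\le\kappa$. All three hold. □

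**Theorem 2(i).** Let the period be 1. Put $h=1-1/\kappa$ during outages and $h=1-\kappa$ otherwise. Since $\delta<\delta^*$, the mean of $h$ is negative. So $g(t)=\sup_{s\le t}\int_s^th$ is periodic and piecewise linear, and it vanishes somewhere.

Each component of $Z=\{g>0\}$ begins with an outage. Hence $Z$ consists of at most $m$ open arcs of the circle $\mathbb R/\mathbb Z$. Periodicity of $g$ gives $\int_Zh=0$, so $|Z|=\delta(1+1/\kappa)=\delta/\delta^*\le1/(2m)$.

The map $\psi(t)=t-g(t)$ has slope $1/\kappa$ in outages, slope $\kappa$ on the rest of $Z$, and is the identity off $Z$. Therefore it is an increasing bijection with $\psi(Z)=Z$, and almost everywhere

$$\alpha_R/a\le\psi'(t)\le\alpha_B(t)/\alpha_R.\tag{5}$$

The difference set $Z-Z$ is a finite union of open arcs whose lengths sum to at most $2m|Z|\le1$. Such arcs cannot cover the circle. Choose $\sigma\notin Z-Z$ and put $\varphi(t)=\psi^{-1}(\psi(t)+\sigma)$. Then $t$ and $\varphi(t)$ never both lie in $Z$.

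Ignore the finitely many breakpoints in each period. If $\varphi(t)\notin Z$, then $\alpha_B(\varphi(t))=a$ and $\varphi'(t)=\psi'(t)$. If $t\notin Z$, then $\alpha_B(t)=a$ and $\varphi'(t)=1/\psi'(\varphi(t))$. In both cases (5) gives (4) with $\tilde\alpha_B=\alpha_B$. □

**Theorem 2(ii).** Let $\varphi(0)=0$, with $\varphi'=1/\kappa$ in outages and $\varphi'=\kappa$ otherwise. Define $\tilde\alpha_B(\varphi(t))=a+b-\alpha_B(t)$. Then (4) holds for every realization.

The process $\tilde\alpha_B$ is a Markov chain that starts at $b$, drops at rate $\kappa r$ and recovers at rate $f/\kappa$. The hypothesis says $f\le\kappa r$, so $\tilde\alpha_B$ drops at least as fast as $\alpha_B$ and recovers no faster. It can thus be coupled to stay below a copy of $\alpha_B$. Lemma 1 and monotonicity give the claim. □

## B Networks on Which the Attacker Prevails

### B.1 From one period to the whole ring

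A *unit* is a network $U$ together with weighted links from one copy of $U$ to the next, of total weight $\omega>0$. Copies $U_i$, $i\in\mathbb Z$, form a chain. Taking indices modulo $n$ gives the *ring* of length $n$. Write $U[i,j]=U_i\cup\dots\cup U_j$.

Fix a regime of period $T$ and integers $K\ge3$, $J\ge2K$. The *window process* runs on $U[-J,J]$ during $[0,T]$, with $U_{\pm(J+1)}$ frozen blue and with initial red set $U[-K,K]$. For $j=0,1,2$, define the event

$$E_j=\{U[-j,j]\text{ is red throughout }[0,T],\text{ and }U[-2K,2K]\text{ is red at time }T\}.$$

**Lemma 2.** *For every $C>0$ there is $\eta(C)\in(0,1)$ with the following property. If $\omega T\le CK$ and $\mathbb P(E_0)>1-\eta(C)$, then red prevails on the rings of length $n\ge2J+3$, even if it must finish within time $(2n+2)T$.*

*Proof.* Suppose $U[l,r]$ is red at a multiple of $T$, with $\ell=r-l\in[2K,n)$. Using the arrows of the ring, run two window processes centered at $l+K$ and $r-K$. By monotonicity the true red set contains both of theirs.

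With probability at least $1-2\eta$, both realize $E_0$. Then $U_{l+K}$ and $U_{r-K}$ stay red, and hence so does everything between them. So $U[l-K,r+K]$ is red one period later, and we take this as the new interval.

Otherwise we use the interval obtained as follows. During the period, move the left end one step inward whenever a blue arrow enters the current left end unit from its left neighbor. Treat the right end symmetrically. The units that remain are red. The numbers $D_1,D_2$ of steps are each Poisson with mean at most $\omega T\le CK$, so $\mathbb Ee^{4D_i/K}\le\exp(Ce^4)$.

Applying the Cauchy–Schwarz inequality twice, the change $\Delta$ in $\ell$ satisfies

$$\mathbb Ee^{-\Delta/K}\le e^{-2}+\sqrt{2\eta}\,\exp(Ce^4/2)\le\tfrac12$$

for a suitable $\eta=\eta(C)$. Let $\ell_i$ be the length after $i$ periods. Then $2^ie^{-\ell_i/K}$, stopped when $\ell_i$ leaves $[2K,n)$, is a supermartingale. At step $2n$ it is at least $e^{-2}$, unless it has stopped with $\ell_i\ge n$. So the ring is all red after $2n$ periods with probability at least $1-e^{2-\ell_0/K}$.

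It remains to create the first interval. Fix $\ell_0\ge3K$ and a starting time $s$, and let $s_1$ be the multiple of $T$ in $[s+T,s+2T)$. Suppose $U_i$ contains a red node at time $s$. Consider the event that, during $[s,s_1]$, no blue arrow has its head in $U[i,i+\ell_0]$ and red arrows inside this stretch make all of it red. (If $n\le\ell_0$, the stretch is the whole ring.) Since $\mathbb P(E_0)>0$ forces $\rho\not\equiv0$, this event has probability at least some $q>0$ that is independent of $n$, $i$ and $s$.

From $k$ red nodes we can greedily choose at least $k/((2\ell_0+1)|U|)$ disjoint stretches, and their events are independent. Hence

$$p(k)\ge\Bigl(1-(1-q)^{k/((2\ell_0+1)|U|)}\Bigr)\bigl(1-e^{2-\ell_0/K}\bigr).$$

This is positive for $k=1$. Letting $k\to\infty$ and then $\ell_0\to\infty$ gives $p(k)\to1$. □

### B.2 Fast clusters act as single nodes

Let $F$ be a window process in which each node $v$ is exposed to its own powers $(\rho_v(t),\beta_v(t))$. For each large integer $\nu$, form $F_\nu$ as follows. Replace each node by a network, called its *cluster*, which inherits its initial color and is frozen if the node is. Replace each edge by a fixed number of *outer edges* between the two clusters, with the same total weight. Run $F_\nu$ under a regime $(\rho^\nu,\beta^\nu)$.

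Let $g_\nu\to0$. A *red trial* at $(u,t)$ runs the cluster of $u$ in isolation during $[t,t+g_\nu]$, starting with only $u$ red. Let $f^R_u(t)$ be the probability that it ends all red. Define blue trials and $f^B_u(t)$ likewise.

**Lemma 3.** *Suppose that, as $\nu\to\infty$, the following hold for every endpoint $u$ of an outer edge in the cluster of a non-frozen node $v$.*

*(a) Trials at $(u,t)$ end monochromatic with probability $1-o(1)$, uniformly in $t\le T-g_\nu$.*

*(b) For each $t<T$, $\int_0^t\rho^\nu f^R_u\to\int_0^t\rho_v$ and $\int_0^t\beta^\nu f^B_u\to\int_0^t\beta_v$.*

*Then $\liminf_\nu\mathbb P_{F_\nu}(E_j)\ge\mathbb P_F(E_{j+1})$ for $j=0,1$.*

*Proof.* Give each outer arrow an independent trial of its own color, at its head and its time. Call the arrow *effective* if the trial ends entirely in that color. The effective arrows form independent Poisson processes. By (b), their intensity measures, summed over the outer edges that replace a given edge, converge weakly to those of $F$. The limit has no simultaneous arrows. So the time-ordered list of effective arrows, recorded by color and directed edge of $F$, converges in law to the list of arrows of $F$. The event $E_{j+1}$ depends only on this list.

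The total intensity of outer arrows is bounded. So with probability $1-o(1)$ they are more than $g_\nu$ apart from each other and from $T$, and by (a) all their trials end monochromatic. When the outer arrows are so separated, their trials occupy disjoint time intervals. We may then use the arrows of the trials as the actual arrows inside the clusters.

By induction, all clusters are then monochromatic just before each outer arrow and at time $T$. Their colors are those that the effective arrows produce in $F$. If these colors realize $E_{j+1}$, no outer arrow with head in $U[-j,j]$ has a blue tail, and $F_\nu$ realizes $E_j$. □

### B.3 Two types of cell

A *cell* $\Gamma$ is a network with two terminals $x,y$ that are exchanged by an automorphism, such that $\Gamma-y$ is connected. Freeze $x$ red and start all other nodes blue. Expose $y$ to $(c,0)$ and the non-terminals to $(\lambda,\mu)$. Let $\tau_\Gamma(\lambda,\mu,c)$ be the mean of the *crossing time*, at which $y$ turns red. It is finite when $\lambda,c>0$.

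**Lemma 4.** *Let $\lambda,\lambda',c,c'>0$ and $\mu,\mu'\ge0$, and consider the ratio $\tau_\Gamma(\lambda',\mu',c')/\tau_\Gamma(\lambda,\mu,c)$.*

*(i) Its supremum over cells with all weights 1 is at least $\lambda/\lambda'$.*

*(ii) If $\lambda\mu'>\lambda'\mu$, its supremum over all cells is infinite.*

*Proof.* (i) Join $x$ and $y$ by $M$ internally disjoint paths of $L\ge2$ edges. The crossing time is the minimum of $M$ independent copies of the crossing time $X$ of one path. The only way to cross a path in at most $L$ jumps is to color its nodes in order. Hence

$$\mathbb P(X\le s)=As^L(1+O(s)),\qquad A=c\lambda^{L-1}/L!.$$

As $M\to\infty$,

$$M^{1/L}\tau_\Gamma=\int_0^\infty\mathbb P(X>sM^{-1/L})^M\,ds\longrightarrow A^{-1/L}\int_0^\infty e^{-s^L}ds.$$

To justify the limit, fix a small $s_0>0$. For $s\le s_0M^{1/L}$ the integrand is at most $e^{-As^L/2}$. The rest of the integral is at most $M^{1/L}\,\mathbb P(X>s_0)^{M-1}\,\mathbb EX\to0$. So the ratio tends to $(c/c')^{1/L}(\lambda/\lambda')^{1-1/L}$. Now let $L\to\infty$.

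(ii) Take a path $x=v_0,v_1,\dots,v_{L+1}=y$ with weights 1. Attach $M$ leaves to each of $v_1,\dots,v_L$ by edges of weight $\Lambda/M$. Let $\tau^\circ$ be the mean crossing time when the leaves are frozen blue. It does not depend on $M$, and $\tau_\Gamma\le\tau^\circ$ by monotonicity.

In a bounded time interval, the probability that some leaf is both the head of an arrow and the tail of an arrow is $O(1/M)$. Off this event, the path evolves as if the leaves were frozen. Fatou's lemma therefore gives $\tau_\Gamma\to\tau^\circ$ as $M\to\infty$. We claim that for $\mu>0$, fixed $L$ and $\Lambda\to\infty$,

$$\frac{1-o(1)}{2c}\Bigl(\frac{\mu\Lambda}{\lambda}\Bigr)^L\le\tau^\circ\le\frac{1+o(1)}{c}\Bigl(\frac{\mu\Lambda}{\lambda}\Bigr)^L.\tag{6}$$

For the lower bound, freeze $y$ blue as well, which changes nothing before the crossing. Let $q_i(t)$ be the probability that $v_i$ is red. Then $q_i'\le\lambda(q_{i-1}+q_{i+1})-\mu\Lambda q_i$ for $1\le i\le L$. Let $\zeta\sim\lambda/(\mu\Lambda)$ be the smaller root of $\lambda(1+\zeta^2)=\mu\Lambda\zeta$. The comparison principle for cooperative linear systems gives $q_i\le\zeta^i$. So a crossing by time $s$ has probability at most $c\zeta^Ls$, and $\tau^\circ\ge1/(2c\zeta^L)$.

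For the upper bound, make repeated attempts. An attempt waits for a red arrow $v_0\to v_1$, then for a red arrow $v_1\to v_2$, and so on. At a node $v_i$ with $1\le i\le L$, it is abandoned if a blue arrow enters $v_i$ first. Such arrows have rate $\mu(\Lambda+2)$. The attempts are independent and identically distributed. Their mean duration is $(1+o(1))/\lambda$, and their success probability is $(1+o(1))(c/\lambda)(\lambda/(\mu\Lambda))^L$. Wald's identity gives the upper bound in (6).

The hypothesis forces $\mu'>0$. If $\mu=0$, the denominator of the ratio equals $L/\lambda+1/c$, while the numerator is unbounded by (6). If $\mu>0$, then (6) shows that the supremum is at least $\frac{c}{2c'}\bigl(\frac{\lambda\mu'}{\lambda'\mu}\bigr)^L$ for every $L$. □

### B.4 The nesting step

**Lemma 5.** *Suppose red prevails on networks $(H_n)$ under a regime $\mathbf P=(\rho,\beta)$ with time averages $\bar\rho,\bar\beta$. Let $0\le\rho_1<\beta_1\le1$ and $\phi\in(0,1)$, and assume that*

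$$\text{(i)}\ \ \phi\bar\rho>(1-\phi)\beta_1\qquad\text{or}\qquad\text{(ii)}\ \ \bar\rho\rho_1>\bar\beta\beta_1.$$

*Let $\mathbf P_\nu$ be the regime of period $T$ that equals $\mathbf P(\nu t)$ on $[0,\phi T)$ and $(\rho_1,\beta_1)$ on $[\phi T,T)$. There are $C,T,K,J$ such that, for every large integer $\nu$, some unit satisfies*

$$\omega T\le CK\quad\text{and}\quad\mathbb P(E_1)>1-\eta(C)\tag{7}$$

*under $\mathbf P_\nu$. In case (i), the unit can be given integer weights if the $H_n$ have integer weights.*

*Proof.* **Step 1: the hubs.** Choose a root $o_n\in H_n$. Let $c_n$ and $d_n$ be the time averages of $\rho(t)\mathsf R_{H_n}(\{o_n\},t)$ and $\beta(t)\mathsf B_{H_n}(\{o_n\},t)$ under $\mathbf P$. Then $c_n\ge p(1)\bar\rho>0$ and $d_n\le1-p(|H_n|-1)\to0$. Passing to a subsequence, $(c_n,d_n)\to(c,0)$ with $c>0$.

Define $c_n',d_n'$ in the same way under the constant regime $(\rho_1,\beta_1)$. By (3) with the colors exchanged, $(c_n',d_n')\to(0,\beta_1-\rho_1)$.

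**Step 2: the cell.** Write $\tau_1=\tau_\Gamma(\bar\rho,\bar\beta,c)$ and $\tau_2=\tau_\Gamma(\beta_1,\rho_1,\beta_1-\rho_1)$. By the corresponding part of Lemma 4, choose a cell with

$$\xi_1:=\phi/\tau_1>\xi_2:=(1-\phi)/\tau_2.$$

Chain copies of $\Gamma$ by identifying each $y$ with the next $x$. The unit is $\Gamma-y$, and the links are the edges at $y$. Let $h_i$ be the terminal in $U_i$. Put

$$\gamma=(\xi_1-\xi_2)/5,\qquad K=\lfloor\gamma T\rfloor,\qquad J=\lfloor(\xi_1-\gamma)T\rfloor,\qquad C=2\omega/\gamma.$$

The constant $C$ does not depend on $T$. For large $T$ we have $\omega T\le CK$, $K\ge3$ and $J\ge2K$.

**Step 3: an ideal process.** Consider the window process with the following exposures.

| | during $[0,\phi T)$ | during $[\phi T,T)$ |
|---|---|---|
| terminals | $(c,0)$ | $(0,\beta_1-\rho_1)$ |
| other nodes | $(\bar\rho,\bar\beta)$ | $(\rho_1,\beta_1)$ |

We show that $\mathbb P(E_2)\to1$ as $T\to\infty$.

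In the first phase red terminals stay red, so everything between $h_{-K}$ and $h_K$ stays red. By monotonicity and the strong Markov property, the time to reach $h_J$ is dominated by a sum of $J$ independent crossing times of mean $\tau_1$. The same holds for $h_{-J}$. Since $J\tau_1\le(\phi-\gamma\tau_1)T$, all of $h_{-J},\dots,h_J$ are red by time $(\phi-\gamma\tau_1/2)T$ with probability $1-o(1)$.

A cell with two red terminals becomes permanently all red after a time with an exponential tail, and there are $O(T)$ cells. So with probability $1-o(1)$, everything between $h_{-J}$ and $h_J$ is red at time $\phi T$.

In the second phase we may assume, by monotonicity, that $h_{\pm J}$ and everything beyond them start blue. Blue terminals now stay blue, and a cell stays all red until one of its terminals is lost. Until the two fronts meet, the times between successive losses of terminals on each side are therefore independent crossing times of mean $\tau_2$. With probability $1-o(1)$, each side loses at most $(\xi_2+\gamma)T$ terminals. Since $J=\lfloor(\xi_2+4\gamma)T\rfloor$, the stretch $U[-2K,2K]$ stays red. Hence $\mathbb P(E_2)\to1$.

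Fix a large $T$ with $\mathbb P(E_2)>1-\eta(C)$. The window is finite, so this probability is continuous in the powers. We can thus fix $n$ so that the strict inequality persists when the terminals are exposed to $(c_n,d_n)$ in the first phase and $(c_n',d_n')$ in the second. Call this window process $F$.

**Step 4: the network.** Replace each terminal by a copy of $H_n$ with its weights multiplied by $\nu$, and attach the cell edges at the root. All other clusters are single nodes. Run the result under $\mathbf P_\nu$, and take $g_\nu=\nu^{-1/2}$.

A trial in a hub lasts $\sqrt\nu$ time units on the clock of $H_n$, and at least half of it lies within one phase. The exponential tail noted in Appendix A gives condition (a) of Lemma 3. It also gives $f^R_{o_n}(t)=\mathsf R_{H_n}(\{o_n\},\nu t)+o(1)$ uniformly for $t\le\phi T-g_\nu$, and the analogous statements for blue and for the second phase. For single nodes $f^R=f^B=1$. Averaging these periodic functions gives condition (b), with the powers of $F$.

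Lemma 3 now yields (7) for all large $\nu$, because $\omega$ has not changed. In case (i) the cell has weights 1, which gives the last claim. □

## C Proof of Necessity in Theorem 1

*Proof.* Let $\mathbf P$ be the constant regime $(\alpha_R,b)$. By (3), red prevails under it on complete graphs. Apply Lemma 5 with $(\rho_1,\beta_1)=(\alpha_R,a)$ and $\phi=\delta$. Condition (i) says $\delta>\delta^*$, and condition (ii) says $ab<\alpha_R^2$.

If either holds, then (7), the inclusion $E_1\subseteq E_0$ and Lemma 2 give rings on which the attacker prevails under $\mathbf P_\nu$. Up to a shift and a change of time unit, $\mathbf P_\nu$ is the given schedule. So that schedule is unsafe. □

## D Proof of Theorem 3

*Proof.* Define the *net regime* of a schedule to be $(\alpha_R-b,\,0)$ during outages and $(0,\,a-\alpha_R)$ otherwise. We first make red prevail under a net regime, and then return to the true powers.

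**Step 1: reducing the downtime.** Put $\theta=(\alpha_R-b)/(a-\alpha_R)$. Call a schedule *good* if, under its net regime, red prevails on some sequence of networks with integer weights. By (3), the permanent outage is good, with downtime 1.

Given a good schedule with downtime $\delta$, define $\phi$ by $1/\phi=1+\frac23\theta\delta$. Apply Lemma 5 to its net regime, with $(\rho_1,\beta_1)=(0,a-\alpha_R)$. Since $\bar\rho=(\alpha_R-b)\delta$, condition (i) reads $1/\phi-1<\theta\delta$, which holds.

The regime $\mathbf P_\nu$ is the net regime of a new schedule, and this schedule is good by Lemma 2. Its downtime $\delta'$ tends to $\phi\delta$ as $\nu\to\infty$. So for large $\nu$,

$$\frac1{\delta'}\ge\frac1\delta+\frac\theta2.$$

After finitely many repetitions, at least one, the downtime is below $\varepsilon$. The last repetition supplies a unit with integer weights that satisfies (7) under the net regime. Doubling all weights and running the schedule twice as fast preserves (7), so we may assume that all weights are even.

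**Step 2: regular graphs.** Let $s_v$ be the weighted degree of a node $v$ in the chain. It is even. Take $N\ge4$ larger than every $s_v$. Replace $v$ by a complete graph on $N$ nodes, designate $s_v$ of them as ports, and delete a perfect matching of the ports. Replace each edge $uv$ by $w_{uv}$ edges between ports of the two clusters, using every port exactly once. Do this in the same way in all units, and give every edge weight 1.

The resulting rings are simple, connected and $(N-1)$-regular, and $\omega$ is unchanged.

**Step 3: the true powers.** Run these graphs under $(\rho,\beta)=(\alpha_R,\alpha_B(t))$. In an isolated cluster with $i$ red nodes, the red–blue cut has at least

$$i(N-i)-\min(i,N-i)\ge i(N-i)/2$$

edges. Under either constant pair of powers, the jump chain of the red count visits each level at most $(\rho+\beta)/|\rho-\beta|$ times in expectation. So from any state, the expected time to become monochromatic is at most

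$$\sum_{i=1}^{N-1}\frac{2}{|\rho-\beta|\,i(N-i)}=O\Bigl(\frac{\log N}{N}\Bigr).$$

Apply Lemma 3 with index $N$ and $g_N=N^{-1/2}$. For large $N$ a trial contains at most one switch of the schedule, so Markov's inequality gives condition (a). By (3), at every time other than a switch,

$$\rho f^R_u\to\max(\rho-\beta,0),\qquad\beta f^B_u\to\max(\beta-\rho,0).$$

These limits form exactly the net regime, so dominated convergence gives condition (b).

By (7) and Lemma 3, $\mathbb P(E_0)>1-\eta(C)$ under the true powers once $N$ is large. Fix such an $N$. By Lemma 2, the attacker prevails on the rings within time $(2n+2)T=O(|V|)$. Finally, put $d=N-1$, divide all weights by $d$, and slow the schedule by the factor $d$. The downtime is unchanged. □
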